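# The Quantizer Range Selects the Classifier in a Distributed Two-Time-Scale Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed two-time-scale gradient method in which agents exchange randomly quantized states, using a fixed number of bits and a range that grows on a fixed schedule. Such a quantizer can follow iterates that go to infinity, as they must in logistic regression on separable data. We ask which classifier the agents then learn, and show that the growth of the range decides it. As the growth increases, the limit passes from the agents' local support vector machines, to a common $\ell_\infty$ maximum-margin classifier, along an explicit path to the $\ell_2$ maximum-margin classifier, and finally to a uniformly random separator. We give the thresholds for every separable data set. We also show that one bit per coordinate and any constant gradient step give training loss $\mathcal O(1/k)$, the rate of centralized gradient descent.

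## I. Introduction

Agents that train a shared model over digital links must round the states they exchange. Two-time-scale methods damp the rounding noise with a small consensus step [2], [3]. Vasconcelos, Doan and Mitra [1] removed the projection step of [2] by letting the quantizer range grow deterministically while the number of bits stays fixed. Their rate for strongly convex problems is $\mathcal O(\ln^2k/\sqrt k)$. The rate $\mathcal O(1/\sqrt k)$ is known under bounded noise variance [4], and methods that encode differences converge linearly [5].

These results concern problems with a minimizer, which a large fixed range already contains. A growing range becomes indispensable when there is no minimizer. Moreover, the construction in [1] rests on globally bounded gradients, which no strongly convex function has. Logistic regression on separable data has bounded gradients and no minimizer, so it is a natural setting for this quantizer. There, every separating direction drives the loss to zero. *Which direction does the quantized method choose?*

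Centralized gradient descent chooses the $\ell_2$ maximum-margin direction and has loss $\mathcal O(1/k)$ [6]–[8]. Other margins arise from steepest descent in other norms [9]. Over a network with exact communication, Taheri and Thrampoulidis [10] bound the loss of distributed gradient descent by $\mathcal O(\ln^2k/k)$ for small steps, and obtain the $\ell_2$ direction for a normalized variant. With a central server, local gradient descent also finds the $\ell_2$ direction [11]. We know of no such result for quantized states.

Our main contribution is to show that the range acts as a regularizer and to compute its effect. A slowly growing range saturates and changes the geometry of the margin. A quickly growing range creates enough noise to erase the preference for a large margin. Between the two, one bit per coordinate recovers the centralized direction and rate, which asymptotically removes the factor $\ln^2k$ and the step-size restriction of [10].

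Several ingredients come from earlier work. Comparing the iterates with a point of size $\ln k$ follows [6], [7]. Lexicographic margins, and their construction level by level, appear in the study of constrained minimizers of the exponential loss [12]–[14]. Our comparison with a reflected path adapts an inequality of Tanaka [16].

### A. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf 1$ for the all-one vector, and $t^+=\max\{t,0\}$. The map $\Pi_R$ clips every entry to $[-R,R]$, and $\mathcal B_c=[-c,c]^d$. The rows of $X\in\mathbb R^{n\times d}$ are $x^i$, their average is $\bar x$, and $W=I-\frac1n\mathbf 1\mathbf 1^T$.

## II. Problem formulation

There are $n\ge2$ agents and $m$ samples $v_1,\dots,v_m\in\mathbb R^d$, each already multiplied by its label. Agent $i(j)$ holds sample $j$. The agents minimize

$$f(x)=\sum_{i=1}^nf_i(x),\qquad f_i(x)=\sum_{j:\,i(j)=i}\ln\big(1+e^{-v_j^Tx}\big).$$

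**Assumption 1.** We have $\|v_j\|\le1$ for all $j$, and some $w$ satisfies $v_j^Tw>0$ for all $j$.

**Assumption 2.** The averaging matrix $A$ is symmetric and doubly stochastic, with second largest eigenvalue $\sigma_2<1$. We put $L=I-A$.

### A. Random quantization with a growing range

Fix $b\ge1$ and deterministic ranges $R_k\ge0$. At time $k$ the quantizer has $2^b$ equally spaced levels from $-R_k$ to $R_k$, with spacing $\Delta_k=2R_k/(2^b-1)$. To form $q_k^i$, agent $i$ clips each coordinate of $x_k^i$ to $[-R_k,R_k]$. It then rounds the result without bias to one of the two adjacent levels. Given the past, all roundings are independent.

### B. The two-time-scale method

Starting from $x_0^i=0$, the agents iterate

$$x_{k+1}^i=(1-\beta_k)x_k^i+\beta_k\sum_{l=1}^na_{il}q_k^l-\alpha_k\nabla f_i(x_k^i),\tag{1}$$

where

$$\alpha_k=\frac{\alpha_0}{(k+1)^p},\qquad\beta_k=\frac{\beta_0}{(k+1)^r},\qquad0\le p\le1,\quad\tfrac12<r<1,$$

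and $\alpha_0,\beta_0>0$ are arbitrary. Define

$$S_k=\sum_{t<k}\alpha_t,\qquad T_k=\ln S_k,\qquad\tau_k=T_{k+1}-T_k.$$

The method of [1] has $p=1$, $r=3/4$ and $R_k=CS_k$, where $C$ bounds the gradients.

Put $\theta=(r-p)/(1-p)$ if $p<r$, and $\theta=0$ otherwise. Then $\theta<1$, and

$$\tau_k\sim\alpha_ke^{-T_k}=\mathcal O(1/k)=o(\beta_k),\qquad\begin{cases}\beta_k\asymp\alpha_ke^{-\theta T_k},&p<r,\\ \alpha_k=\mathcal O(\beta_k),&p\ge r.\end{cases}\tag{2}$$

### C. The candidate classifiers

The hard-margin support vector machine (SVM) and the $\ell_\infty$ margin are

$$\hat w=\arg\min\{\|w\|:v_j^Tw\ge1\ \forall j\},\qquad\gamma=\max_{w\in\mathcal B_1}\min_jv_j^Tw.$$

Note that $\gamma\|\hat w\|_\infty\ge1$. Let $\hat w_i$ be the SVM of the samples of agent $i$ alone.

For $0<c<\infty$ and $w\in\mathcal B_c$, list the numbers $\min\{1,v_j^Tw\}$ in increasing order. Let $\Lambda_c$ be the set of $w\in\mathcal B_c$ whose list is lexicographically largest. It is nonempty by compactness, and Section V shows that it is a polytope. Let $w_c$ be its point of least Euclidean norm, and let $w_\infty=\hat w$. There are three cases.

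- If $c\le1/\gamma$, then $w_c/c$ attains the $\ell_\infty$ margin $\gamma$.
- If $1/\gamma\le c\le\|\hat w\|_\infty$, then $w_c$ is the SVM under the extra constraint $\|w\|_\infty\le c$.
- If $c\ge\|\hat w\|_\infty$, then $w_c=\hat w$.

### D. Preliminary definitions and alternative representations

The *local margins* of a matrix $U$ are the numbers $v_j^Tu^{i(j)}$. Those of $X_k$ are denoted by $\mu_{kj}$. Let $\varphi(t)=1/(1+e^t)$, and let $G(X)$ have rows $\nabla f_i(x^i)=-\sum_{i(j)=i}\varphi(v_j^Tx^i)v_j$.

The errors $E_k=Q_k-\Pi_{R_k}X_k$ are martingale differences with entries bounded by $\Delta_k$. The overflow is $N_k=X_k-\Pi_{R_k}X_k$. We separate the noise by setting

$$Z_0=0,\qquad Z_{k+1}=(I-\beta_kL)Z_k+\beta_kAE_k,\qquad Y_k=X_k-Z_k.$$

Then (1) becomes

$$Y_{k+1}=Y_k-\beta_kB_k-\alpha_kG(X_k),\qquad B_k=LY_k+AN_k=X_k-A\Pi_{R_k}X_k-LZ_k.\tag{3}$$

## III. Main results

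Assumptions 1 and 2 hold throughout.

**Theorem 1.** *Suppose that $R_k/T_k\to c\in[0,\infty]$ and that, summing over large $k$,*

$$\sum_k\beta_k^2R_k^2/T_k^2<\infty.\tag{4}$$

*(This is automatic if $c<\infty$.) The following hold almost surely.*

*(a) If $c>0$ and $c\gamma\ge\theta$, then for every agent $i$,*

$$x_k^i/T_k\to w_c,\qquad f(x_k^i)=S_k^{-\min\{1,c\gamma\}+o(1)}.$$

*(b) If $c\gamma<\theta$, then $X_k/T_k$ approaches the set of solutions of*

$$u^i=\operatorname{Proj}_{\mathcal P_i}\Big(\sum_la_{il}\Pi_cu^l\Big),\quad i=1,\dots,n,\tag{5}$$

*where $\mathcal P_i=\{w:v_j^Tw\ge\theta\text{ whenever }i(j)=i\}$. In particular,*

$$\limsup_k\|x_k^i/T_k-\theta\hat w_i\|\le c\sqrt d.$$

**Theorem 2.** *Suppose that $p<1$, that $R_k/T_k\to c\in(\|\hat w\|_\infty,\infty]$, and that $\sum_k\beta_k^2R_k^2<\infty$. There is a constant $C_0$, depending only on the data, $A$ and $p$, such that almost surely*

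$$\limsup_kS_kf(x_k^i)\le C_0\quad\text{for every }i.$$

**Theorem 3.** *Suppose that $r\le p<1$ and $R_k\sim Rk^s$, where $R>0$ and $r-\frac12<s<r+\frac12-p$. Let*

$$\rho_k^2=\frac1{4n}\sum_{t<k}\beta_t^2\Delta_t^2,\qquad\mathcal C=\{w:v_j^Tw\ge0\ \forall j\}.$$

*Then $x_k^i/\rho_k$ converges in law to a standard Gaussian vector conditioned to lie in $\mathcal C$. Hence $x_k^i/\|x_k^i\|$ is asymptotically uniform on the unit vectors that separate the data.*

**Remark 1 (one bit suffices).** Take $b=1$, any constant $\alpha_k$, $r=3/4$ and $R_k=\ln^2(k+2)$. By Theorems 1 and 2, every agent converges in direction to $\hat w$ and has loss $\mathcal O(1/k)$. None of these parameters depends on the data or the network. This bound is asymptotic, whereas the $\mathcal O(\ln^2k/k)$ bound of [10] holds at every $k$.

**Remark 2 (the range of [1]).** Let $R_k=CS_k$ and $p\ge r$. Condition (4) holds exactly when $p+r\ge3/2$, and then the direction converges to that of $\hat w$. This covers the step sizes of [1]. If $p+r<3/2$, Theorem 3 applies with $s=1-p$, and the direction is asymptotically uniform. Thus $p+r=3/2$ is a sharp threshold for that range when $d\ge2$.

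**Remark 3 (a fixed range).** With a constant gradient step and a fixed range, $c=0<\theta$. Each agent that holds data then converges in direction to its own SVM, although it communicates at every step. Without $\Pi_c$, equation (5) would describe the fixed points of projected consensus [15].

## IV. Analysis

This section proves four lemmas under the hypotheses of Theorem 1. After Lemma 1 we argue along a fixed sample path and for large $k$. Propositions 1–3 are in Appendix A, and $\kappa$ is the constant of Proposition 1.

**Lemma 1.** *Almost surely $Z_k=o(T_k)$. If $\sum_k\beta_k^2R_k^2<\infty$, then $Z_k$ converges almost surely to a matrix with equal rows.*

*Proof.* Let $M_k=\sum_{t<k}\beta_tAE_t$. By (4), martingale convergence and Kronecker's lemma, $M_k=o(T_k)$. The matrix $Z_k'=Z_k-M_k$ has zero row average and obeys $Z_{k+1}'=(I-\beta_kL)Z_k'-\beta_kLM_k$. For large $k$,

$$\|Z_{k+1}'\|\le\big(1-(1-\sigma_2)\beta_k\big)\|Z_k'\|+2\beta_k\|M_k\|.$$

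Since $\sum\beta_k=\infty$ and $T_k$ increases, $Z_k'=o(T_k)$.

Under the stronger condition, $M_k\to M_\infty$. Then $Z_k'+WM_\infty$ obeys the same recursion with $M_k-M_\infty$ in place of $M_k$, so it tends to zero. Thus $Z_k\to(I-W)M_\infty$. ∎

For $h>0$ and a nonnegative sequence $\eta_k=o(T_k)$, define

$$\Psi_k(h)=\alpha_k\sum_j\varphi(\mu_{kj})\,(\mu_{kj}-hT_k+\eta_k).\tag{6}$$

Proposition 3 bounds this quantity. Suppose all local margins of $U$ are at least $hT_k$. Expanding (3) and using $\|G(X_k)\|^2\le m\sum_j\varphi(\mu_{kj})$ gives, with $\eta_k=\|Z_k\|+m\alpha_k$,

$$\|Y_{k+1}-U\|^2\le\|Y_k-U\|^2-2\beta_k\langle Y_k-U,B_k\rangle+2\beta_k^2\|B_k\|^2+2\Psi_k(h).\tag{7}$$

**Lemma 2.** $X_k=\mathcal O(T_k)$.

*Proof.* Let $U_k=2T_k\mathbf 1\hat w^T$ and $D_k=\|Y_k-U_k\|$. Proposition 3(i) bounds $\Psi_k(2)$ above by $\mathcal O(\tau_k)$, and $\|U_{k+1}-U_k\|=\mathcal O(\tau_k)$.

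Suppose $c<\infty$. Then $B_k=Y_k-U_k+\mathcal O(T_k)$. If $D_k\ge aT_k$ for a large constant $a$, then (7) gives $D_{k+1}\le(1-\beta_k/2)D_k+\mathcal O(\tau_k)\le D_k$. Otherwise $D_{k+1}\le D_k+o(T_k)$. Proposition 2 now applies.

Suppose $c=\infty$. Eventually the entries of $U_k+Z_k$ lie in $[-R_k,R_k]$, so

$$\langle Y_k-U_k,N_k\rangle=\|N_k\|^2+\langle\Pi_{R_k}X_k-U_k-Z_k,N_k\rangle\ge\|N_k\|^2.$$

Since $LU_k=0$ and $0\preceq L\preceq2I$,

$$\langle Y_k-U_k,B_k\rangle\ge\tfrac12\|LY_k\|^2+\|N_k\|^2-\|LY_k\|\|N_k\|\ge\tfrac1{10}\big(\|LY_k\|+\|N_k\|\big)^2\ge\tfrac1{10}\|B_k\|^2.$$

Once $\beta_k\le1/10$, (7) yields

$$\|Y_{k+1}-U_k\|^2\le D_k^2+\mathcal O(\tau_k).\tag{8}$$

So $\max\{1,D_k\}$ grows by at most $\mathcal O(\tau_k)$ per step. ∎

If $c=\infty$, Lemma 2 shows that clipping eventually stops. Along the fixed path, (3) then also holds with $R_k$ replaced by $c'T_k$, for a large finite $c'$ with $w_{c'}=\hat w$. In proving Theorem 1 we may therefore assume $c<\infty$. In that case $B_k=\mathcal O(T_k)$ and $Y_{k+1}-Y_k=o(T_k)$.

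The next lemma describes the fast time scale. If $p<r$, let $\mathcal P$ be the set of matrices whose local margins are at least $\theta$. If $p\ge r$, let $\mathcal P=\mathbb R^{n\times d}$. Put $H(U)=U-A\Pi_cU$ and

$$\mathcal U=\{U:U=\operatorname{Proj}_{\mathcal P}(A\Pi_cU)\}=\{U\in\mathcal P:\langle U'-U,H(U)\rangle\ge0\ \ \forall U'\in\mathcal P\}.$$

This set is compact, and it is nonempty by Brouwer's theorem.

**Lemma 3.** *We have $\operatorname{dist}(X_k/T_k,\mathcal U)\to0$, and $H$ is constant on $\mathcal U$. If $c\gamma\ge\theta$, every element of $\mathcal U$ has the form $\mathbf 1w^T$ with $w\in\mathcal B_c$.*

*Proof.* We first show that $Y_k/T_k$ approaches $\mathcal P$. Only $p<r$ needs proof. Fix $0<\varepsilon\le\theta/2$ and let $D_k=\operatorname{dist}(Y_k,T_k\mathcal P)$. If $D_k\ge4\kappa\varepsilon T_k$, Proposition 1 gives a sample with $\mu_{kj}\le\theta T_k-D_k/(2\kappa)$. By Proposition 3(ii) and (2),

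$$\Psi_k(\theta)\le-\delta\beta_ke^{2\varepsilon T_k}D_k$$

for a constant $\delta>0$. In (7), applied at the nearest point of $T_k\mathcal P$, this dominates the $\mathcal O(\beta_kT_k^2)$ terms containing $B_k$. So the distance to that point falls by at least $\beta_k$. Rescaling the point from $T_k$ to $T_{k+1}$ costs $\mathcal O(\tau_k)=o(\beta_k)$, hence $D_{k+1}\le D_k$. Proposition 2 and $\varepsilon\to0$ give $D_k=o(T_k)$.

The map $A\Pi_c$ is nonexpansive. Hence, for $U\in\mathcal P$ and $U^*\in\mathcal U$,

$$\langle U-U^*,H(U)\rangle\ge\tfrac12\|H(U)-H(U^*)\|^2+\langle U-U^*,H(U^*)\rangle.\tag{9}$$

Both terms on the right are nonnegative. If both vanish, then $\langle U'-U,H(U)\rangle=\langle U'-U^*,H(U^*)\rangle\ge0$ for all $U'\in\mathcal P$, so $U\in\mathcal U$. The left side is therefore positive for $U\in\mathcal P\setminus\mathcal U$.

Fix $\delta>0$, and note that $B_k=T_kH(Y_k/T_k)+o(T_k)$. By compactness there is $a>0$ such that, for large $k$,

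$$\operatorname{dist}(Y_k/T_k,\mathcal U)\ge\delta\quad\Longrightarrow\quad\langle Y_k-T_kU^*,B_k\rangle\ge2aT_k^2\quad\forall U^*\in\mathcal U.$$

Choose $\varepsilon>0$ so small that $\varepsilon\|\mathbf 1\hat w^T\|\le\delta$ and $\varepsilon\|\mathbf 1\hat w^T\|\|B_k\|\le aT_k$. Now let $D_k$ be the distance from $Y_k$ to $T_k(\mathcal U+\varepsilon\mathbf 1\hat w^T)$, attained at $U$. If $D_k\ge2\delta T_k$, then

$$\|Y_{k+1}-U\|^2\le D_k^2-2a\beta_kT_k^2+o(\beta_kT_k^2).$$

For $p<r$ this follows from (7), because $\Psi_k(\theta+\varepsilon)\le\alpha_ke^{-\theta T_k}=\mathcal O(\beta_k)$. For $p\ge r$ it follows directly from (3), because the gradient contributes $\mathcal O(\alpha_kT_k)=\mathcal O(\beta_kT_k)$. As $D_k=\mathcal O(T_k)$, the decrease again exceeds the cost of rescaling. Proposition 2 gives $\limsup D_k/T_k\le2\delta$. Since $\delta$ is arbitrary, the first claim follows.

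If $U\in\mathcal U$, the left side of (9) is at most zero, so $H(U)=H(U^*)$. If $c\gamma\ge\theta$, then $\mathcal P$ contains some $\mathbf 1w^T$ with $w\in\mathcal B_c$. There $H$ vanishes, so $H=0$ on all of $\mathcal U$. Any $U=A\Pi_cU$ has entries in $[-c,c]$, hence satisfies $U=AU$ and has equal rows. ∎

We turn to the slow time scale, assuming $c>0$ and $c\gamma\ge\theta$. Adjoin to the samples the $2d$ signed coordinate vectors $v_{m+1},\dots,v_{m+2d}$, which we call *walls*. The box $\mathcal B_c$ is given by $v_j^Tw\ge-c$ for all walls. Averaging (3) gives

$$\bar y_{k+1}=\bar y_k+\sum_{j=1}^{m+2d}\lambda_{kj}v_j,\qquad\lambda_{kj}=\begin{cases}\frac{\alpha_k}n\varphi(\mu_{kj}),&j\le m,\\[2pt] \frac{\beta_k}n\sum_i(-R_k-v_j^Tx_k^i)^+,&j>m.\end{cases}\tag{10}$$

By Lemma 3,

$$\begin{gathered}\mu_{kj}=v_j^T\bar y_k+o(T_k),\qquad\|\bar y_k\|_\infty\le cT_k+o(T_k),\qquad\textstyle\sum_j\lambda_{kj}=o(T_k),\\ \lambda_{kj}>0\text{ for a wall }j\quad\Longrightarrow\quad v_j^T\bar y_k\le-cT_k+o(T_k).\end{gathered}\tag{11}$$

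The coefficients in (10) can differ by powers of $S_k$, and the largest terms nearly cancel. We remove them by projection, one level at a time.

A *stage* is an index set $I$ together with a translate $\mathcal A$ of $\{v_j:j\in I\}^\perp$, subject to the following conditions. Indices outside $I$ are called *free*.

- **(S1)** $\Lambda_c\subseteq\mathcal A$.
- **(S2)** Some $w^\circ\in\mathcal A\cap\mathcal B_c$ has $v_j^Tw^\circ>0$ for all samples and $v_j^Tw^\circ>-c$ for all free walls.
- **(S3)** $\operatorname{dist}(\bar y_k/T_k,\mathcal A)\to0$.

Given a stage, let $P$ be the orthogonal projection onto $\{v_j:j\in I\}^\perp$, and let $w_\perp$ be the least-norm point of $\mathcal A$. Put $\xi_k=T_kw_\perp+P\bar y_k$. Then $\xi_k\in T_k\mathcal A$, $\xi_k=\bar y_k+o(T_k)$, and

$$\xi_{k+1}-\tau_kw_\perp=\xi_k+P\sum_{j\text{ free}}\lambda_{kj}v_j.$$

Fix $h,\varepsilon'>0$. Let $u\in T_k\mathcal A$ satisfy $v_j^Tu\ge hT_k$ for free samples and $v_j^Tu\ge(\varepsilon'-c)T_k$ for free walls. For large $k$, uniformly in $u$,

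$$\begin{aligned}\|\xi_{k+1}-\tau_kw_\perp-u\|^2&\le\|\xi_k-u\|^2+2\sum_{j\text{ free}}\lambda_{kj}\big(v_j^T(\xi_k-u)+o(T_k)\big)\\&\le\|\xi_k-u\|^2+\tfrac2n\Psi_k(h).\end{aligned}\tag{12}$$

The first line uses $P(\xi_k-u)=\xi_k-u$ and $\sum_j\lambda_{kj}=o(T_k)$. The second drops the wall terms, which are nonpositive by (11). Here $\Psi_k$ sums over free samples only, with a new $\eta_k=o(T_k)$.

**Lemma 4.** *Given a stage, let $g$ be the largest number in $(0,1]$ for which*

$$\mathcal K=\{w\in\mathcal A\cap\mathcal B_c:v_j^Tw\ge g\text{ for all free samples}\}$$

*is nonempty. Then $\operatorname{dist}(\bar y_k/T_k,\mathcal K)\to0$.*

*Proof.* The number $g$ exists by (S2) and compactness. Fix $0<\varepsilon<g/3$. Moving a point of $\mathcal K$ slightly toward $w^\circ$ shows that, for some $\varepsilon'\in(0,\varepsilon]$, the set

$$\mathcal K^\varepsilon=\{w\in\mathcal A:v_j^Tw\ge g-\varepsilon\text{ for free samples},\ v_j^Tw\ge\varepsilon'-c\text{ for free walls}\}$$

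is nonempty. It lies in $\mathcal B_c$, because $v_j^Tw$ is constant on $\mathcal A$ for $j\in I$.

Let $D_k=\operatorname{dist}(\xi_k,T_k\mathcal K^\varepsilon)$, and suppose $D_k\ge4\kappa\varepsilon T_k$. By Proposition 1, $\xi_k$ violates some constraint by at least $D_k/\kappa\ge4\varepsilon T_k$. By (11), it is not a wall. So a free sample has $\mu_{kj}\le(g-\varepsilon)T_k-D_k/(2\kappa)$.

Apply (12) at the nearest point of $T_k\mathcal K^\varepsilon$, together with Proposition 3(ii). This gives

$$D_{k+1}\le D_k-\frac{\alpha_ke^{-(g-3\varepsilon)T_k}}{10\kappa n}+\mathcal O(\tau_k)\le D_k,$$

where the last step uses $g\le1$ and (2). By Proposition 2, $\limsup D_k/T_k\le4\kappa\varepsilon$. Every limit point of $\bar y_k/T_k$ thus lies in $\mathcal A\cap\mathcal B_c$ and has free margins at least $g-(1+4\kappa)\varepsilon$. Let $\varepsilon\to0$. ∎

## V. Proofs of Theorems 1 and 2

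*Proof of Theorem 1.* Part (b) is Lemma 3. Its last claim holds because $\operatorname{Proj}_{\mathcal P_i}$ is nonexpansive and maps $0$ to $\theta\hat w_i$.

For (a), start with the stage $I=\emptyset$, $\mathcal A=\mathbb R^d$. Call a stage *final* if some point of $\mathcal A\cap\mathcal B_c$ has all free sample margins greater than $1$. This includes the case of no free samples.

Given a stage that is not final, take $g$ and $\mathcal K$ from Lemma 4. Add to $I$ every free constraint that is tight on all of $\mathcal K$. Replace $\mathcal A$ by the affine hull of $\mathcal K$, which is cut out by these equalities. We check that the result is a stage.

- A point of $\mathcal A\cap\mathcal B_c$ outside $\mathcal K$ has a free margin below $g\le1$. Its margins in the old set $I$ equal those of any point of $\mathcal K$. Its sorted list is therefore lexicographically smaller, which gives (S1).
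- A relative interior point of $\mathcal K$ gives (S2).
- Lemma 4 gives (S3).

At least one sample is added. Otherwise a relative interior point of $\mathcal K$ would have all free margins above $g$, so either $g$ could be increased or the stage would be final. We thus reach a final stage within $m$ steps.

At a final stage $g=1$. By (S1), $\Lambda_c=\mathcal K$, which is a polytope. Lemma 4 gives $\operatorname{dist}(\xi_k/T_k,\Lambda_c)\to0$. It remains to identify the limit within $\Lambda_c$.

By finality and (S2), some $w^+\in\mathcal A$ has free sample margins above $1$ and satisfies the free walls strictly. For $0<\varepsilon<1$ put $w^\varepsilon=(1-\varepsilon)w_c+\varepsilon w^+$ and $d_k=\xi_k-T_kw^\varepsilon$. Then

$$d_{k+1}=(\xi_{k+1}-\tau_kw_\perp-T_kw^\varepsilon)-\tau_kPw^\varepsilon.$$

The bracket lies in the range of $P$ and equals $d_k+o(T_k)$. Inequality (12) applies to it with some $h>1$, for which $\Psi_k(h)\le\alpha_ke^{-T_k}$. Hence

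$$\|d_{k+1}\|^2\le\|d_k\|^2-2\tau_k\langle d_k,w^\varepsilon\rangle+o(\tau_kT_k).$$

Since $w_c$ has least norm, $\langle w-w_c,w_c\rangle\ge0$ on $\Lambda_c$. Therefore $-\langle d_k,w^\varepsilon\rangle\le(C_1\varepsilon+o(1))T_k$, with $C_1$ independent of $\varepsilon$. Summing gives $\limsup\|d_k\|^2/T_k^2\le C_1\varepsilon$. Letting $\varepsilon\to0$ shows that $\xi_k/T_k\to w_c$, and Lemma 3 transfers this limit to each agent.

Finally, $\min_jv_j^Tw_c=\min\{1,c\gamma\}$, which gives the exponent of the loss. ∎

*Proof of Theorem 2.* Theorem 1(a) gives $x_k^i/T_k\to\hat w$, so eventually $N_k=0$. By Lemma 1 we may subtract from $Z_k$ its limit, which $L$ annihilates. Then $X_k-Y_k\to0$ and

$$Y_{k+1}=Y_k-\beta_kLY_k-\alpha_kG(X_k).$$

As in [1], we combine the optimality and consensus errors in one Lyapunov function:

$$\Phi_k(Y)=\sum_if_i(y^i)+\frac{\beta_k}{2\alpha_k}\langle Y,LY\rangle.$$

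Let $F_k$ and $J_k$ be its two terms at $Y_k$, and let $\Gamma_k=\nabla\Phi_k(Y_k)$. All local margins tend to infinity, so $F_k\to0$.

For $t\ge0$ we have $\frac12\ln(1+e^{-t})\le\varphi(t)\le\ln(1+e^{-t})$. Thus $\|G(Y_k)\|\le F_k$. Since $L\mathbf 1=0$, also $-\langle\Gamma_k,\mathbf 1\hat w^T\rangle\ge F_k/2$. Consequently,

$$F_k\le2\sqrt n\,\|\hat w\|\,\|\Gamma_k\|,\qquad\frac{\beta_k}{\alpha_k}\|LY_k\|\le\|\Gamma_k\|+F_k.\tag{13}$$

Since $|(\ln\varphi)'|\le1$, we have $G(X_k)-G(Y_k)=o(F_k)$. So the step $Y_{k+1}-Y_k$ equals $-\alpha_k(\Gamma_k+o(\|\Gamma_k\|))$. It tends to zero, because $F_k\to0$ and $\beta_kT_k\to0$. Along it, the Hessian of $\Phi_k$ has norm at most $2F_k+2\beta_k/\alpha_k=o(1/\alpha_k)$. Using (13) and $\|LY\|^2\ge(1-\sigma_2)\langle Y,LY\rangle$, we obtain

$$\Phi_k(Y_{k+1})\le\Phi_k(Y_k)-\frac{\alpha_k}2\|\Gamma_k\|^2\le\Phi_k(Y_k)-\delta(\alpha_kF_k^2+\beta_kJ_k),$$

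where $\delta>0$ depends only on $n$, $\|\hat w\|$ and $\sigma_2$.

Put $u_k=S_k\Phi_k(Y_k)$. One of $F_k,J_k$ is at least $\Phi_k(Y_k)/2$. Also $\Phi_{k+1}\le(1+1/k)\Phi_k$ and $S_{k+1}\le(1+1/k)S_k$. Therefore

$$u_{k+1}\le\Big(1+\frac1k\Big)^2\Big(1-\frac\delta4\min\Big\{\frac{\alpha_ku_k}{S_k},\beta_k\Big\}\Big)u_k.$$

We have $\alpha_k/S_k\sim(1-p)/k$ and $k\beta_k\to\infty$. Let $C_0=20/(\delta(1-p))$. For large $k$, $u_k\ge C_0$ implies $u_{k+1}\le(1-1/k)u_k$, and otherwise $u_{k+1}\le(1+1/k)^2C_0$. Hence $\limsup u_k\le C_0$.

In particular $\|WY_k\|^2=\mathcal O(\alpha_k/(\beta_kS_k))=\mathcal O(k^{r-1})\to0$. It follows that $f(x_k^i)\le(1+o(1))F_k$ for every $i$. ∎

## VI. Proof of Theorem 3

Put $\nu=s-r+\frac12$, so that $\rho_k$ is asymptotic to a constant times $k^\nu$. Fix $\nu'$ with $\nu<\nu'<\min\{s,1-p\}$. We show that the network average behaves like a Brownian motion reflected in $\mathcal C$.

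*Step 1: the states stay in the central bin.* Let $V_k=\|X_k-2T_k\mathbf 1\hat w^T\|^2$, and let $\mathbf E_k$ denote expectation given the history before the roundings at time $k$. The derivation of (8), with $Z_k$ replaced by $0$, applies to $\mathbf E_kX_{k+1}$ with deterministic constants. We account for the $\mathcal O(1/k)$ motion of the comparison point by Young's inequality and add the rounding variance. This gives

$$\mathbf E_kV_{k+1}\le(1+k^{-1-\nu})V_k+\mathcal O(k^{2\nu-1}).$$

Thus $\mathbf EV_k=\mathcal O(\rho_k^2)$. Moreover, $V_k/k^{2\nu'}$ is a nonnegative supermartingale up to summable errors, so it is almost surely bounded [18]. Hence $X_k=\mathcal O(k^{\nu'})=o(\Delta_k)$.

The levels of the quantizer are odd multiples of $\Delta_k/2$. So eventually $N_k=0$ and each entry $x$ of $X_k$ lies in $[-\Delta_k/2,\Delta_k/2]$. Its rounding variance is $\Delta_k^2/4-x^2\sim\Delta_k^2/4$.

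*Step 2: consensus.* Since $\alpha_k=\mathcal O(\beta_k)$, (3) gives $WY_k=\mathcal O(1)$. For each $k$, the matrix $WZ_k$ is a sum of martingale differences with deterministic bounds. The sum $a_k$ of the squared bounds eventually satisfies

$$a_{k+1}\le\big(1-(1-\sigma_2)\beta_k\big)a_k+\mathcal O(\beta_k^2R_k^2),$$

so $a_k=\mathcal O(k^{2s-r})$. Azuma's inequality and the Borel–Cantelli lemma give $WZ_k=\mathcal O(k^{s-r/2}\ln k)$. As $r<1$, it follows that $WX_k=o(\rho_k)$ almost surely.

*Step 3: the average stays near $\mathcal C$.* With $\lambda_{tj}$ as in (10), write

$$\bar x_k=\omega_k+\sum_{t<k}\sum_{j\le m}\lambda_{tj}v_j,\qquad\omega_k=\frac1n\sum_{t<k}\beta_t(E_t-N_t)^T\mathbf 1.\tag{14}$$

Fix $\iota\in(p+\nu',1)$ and consider the window $k-k^\iota\le t\le k$. On it the increments of $\omega$ are $\mathcal O(k^{\nu-1/2})$. Azuma's inequality and Borel–Cantelli give $\max_t\|\omega_t-\omega_k\|=o(\rho_k)$ almost surely.

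Put $\zeta_t=\bar x_t-\omega_t+\omega_k$ and $D_t=\operatorname{dist}(\zeta_t,\mathcal C)$. Then $\zeta_{t+1}=\zeta_t+\sum_{j\le m}\lambda_{tj}v_j$, and $\mu_{tj}=v_j^T\zeta_t+o(\rho_k)$ uniformly on the window.

Suppose $D_t\ge\varepsilon\rho_k$. By Proposition 1, some sample has $v_j^T\zeta_t\le-D_t/\kappa$, and so $\varphi(\mu_{tj})\ge\frac12$. Every sample has $\varphi(\mu_{tj})v_j^T\zeta_t\le1+o(\rho_k)$. Expanding the squared distance to the nearest point of $\mathcal C$ gives $D_{t+1}\le D_t-\alpha_t/(4\kappa n)$.

At the start of the window $D_t=\mathcal O(k^{\nu'})$. The sum of $\alpha_t$ over the window has the larger order $k^{\iota-p}$. So $D_t$ falls below $\varepsilon\rho_k$ and afterwards stays below $\varepsilon\rho_k+\mathcal O(1)$. As $\zeta_k=\bar x_k$, we conclude that $\operatorname{dist}(\bar x_k,\mathcal C)=o(\rho_k)$ almost surely.

*Step 4: passage to the limit.* For a horizon $K$, divide (14) by $\rho_K$, place index $k$ at time $(k/K)^{2\nu}$, and interpolate linearly. This gives paths on $[0,1]$ with

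$$\chi=\omega+\sum_{j\le m}l_jv_j,\qquad l_j\text{ nondecreasing},\quad l_j(0)=0.$$

By Step 1, $\omega$ is an interpolated martingale up to a vanishing error. Its increments vanish uniformly, and its predictable covariance at time $t$ tends to $tI$. By the martingale functional central limit theorem [19, Thm. 7.1.4], $\omega$ converges in law to standard Brownian motion as $K\to\infty$.

Let $\chi^*=\omega+\psi$ be the reflection of $\omega$ in $\mathcal C$, as in Appendix B. From $\hat w^Tv_j\ge1$ and (15),

$$\sum_jl_j(1)\le\hat w^T(\chi(1)-\omega(1)),\qquad|\psi|(1)\le\hat w^T(\chi^*(1)-\omega(1)).$$

Both are bounded in probability, by Step 1 and the continuity of reflection. The path $\chi-\chi^*$ is continuous and of bounded variation, so

$$\begin{aligned}\tfrac12\|\chi(1)-\chi^*(1)\|^2&=\sum_j\int v_j^T(\chi-\chi^*)\,dl_j-\int(\chi-\chi^*)^Td\psi\\&\le\sum_j\int v_j^T\chi\,dl_j+|\psi|(1)\sup_t\operatorname{dist}(\chi(t),\mathcal C).\end{aligned}$$

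The last term tends to zero in probability by Step 3. For the first term, Step 2 gives $v_j^T(\bar x_k+\bar x_{k+1})/2\le\mu_{kj}+o(\rho_K)$ uniformly in $k<K$. Also $\lambda_{kj}\mu_{kj}\le\lambda_{kj}T_K+\alpha_k/S_K$, because $\varphi(t)(t-T_K)\le e^{-T_K}$. The first term is therefore at most $o(1)\sum_jl_j(1)+m/\rho_K^2$.

Hence $\bar x_K/\rho_K$ converges in law to reflected Brownian motion in $\mathcal C$ at time $1$, started at $0$. Proposition 4 identifies this law, and Step 2 transfers it to each agent. ∎

## VII. A worked example

Take two agents with all $a_{il}=\frac12$, holding $v_1=\frac14(2,1,3)$ and $v_2=\frac14(2,1,-3)$. Use a constant gradient step, $r=3/4$ and $R_k\sim c\ln k$. Then $\gamma=\theta=\frac34$ and $\hat w=(\frac85,\frac45,0)$. Theorem 1 gives the following limits for any number of bits, with the upper sign for agent 1.

| Range constant | Limit of $x_k^i/\ln k$ | Outcome |
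|---|---|---|
| $0<c<1$ | $(c,c,0)+\frac{3(1-c)}{14}(2,1,\pm3)$ | the agents disagree |
| $1\le c\le\frac43$ | $(c,c,0)$ | $\ell_\infty$ maximum margin |
| $\frac43\le c\le\frac85$ | $(c,4-2c,0)$ | box-constrained SVM |
| $c\ge\frac85$ | $(\frac85,\frac45,0)$ | $\ell_2$ maximum margin |

The first row solves (5) by substitution. To see that it is the only solution, recall that $H$ is constant on $\mathcal U$. Any solution therefore has the form $u^i=y+\frac{3(1-c)}{14}(2,1,\pm3)$, with $y\in\mathcal B_c$ and both margin constraints tight. This forces $y=(c,c,0)$.

For $c<2/9$, the first row shows that each agent eventually misclassifies the other agent's sample.

## VIII. Conclusions

When the minimizer is at infinity, the schedule of the quantizer range determines which classifier the network learns. A range such as $\ln^2k$ avoids both persistent saturation and excess noise. It gives the centralized direction and loss rate with one bit per coordinate.

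Our results are asymptotic. Theorem 1(b) does not select a point when (5) has several solutions. We have also not treated $c=0$ with $p\ge r$, or noise-dominated ranges outside the hypotheses of Theorem 3.

## Appendix A. Useful inequalities

**Proposition 1 (Hoffman [17]).** *For finitely many vectors $a_j$ there is $\kappa$ such that every nonempty polyhedron $\mathcal Q=\{u:\langle a_j,u\rangle\ge h_j\ \forall j\}$ satisfies*

$$\operatorname{dist}(x,\mathcal Q)\le\kappa\max_j(h_j-\langle a_j,x\rangle)^+\quad\text{for all }x.$$

The constant does not depend on the $h_j$. We count an equality as two inequalities and use one $\kappa$ for the finitely many systems in this paper.

**Proposition 2.** *Let $a>0$. If $D_{k+1}\le\max\{D_k,(a+o(1))T_k\}$ for large $k$, then $\limsup D_k/T_k\le a$.*

*Proof.* For $a'>a$ and large $k_0$, induction gives $D_k\le\max\{D_{k_0},a'T_k\}$ for all $k\ge k_0$. ∎

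**Proposition 3.** *Let $\varepsilon>0$, and let the sum in (6) run over any set of samples. For large $k$:*

*(i) $\Psi_k(h)\le\alpha_ke^{-(h-\varepsilon)T_k}$.*

*(ii) If $h\ge2\varepsilon$ and one of these samples has $\mu_{kj}\le hT_k-D$ with $D\ge2\varepsilon T_k$, then $\Psi_k(h)\le-\frac15\alpha_ke^{-(h-2\varepsilon)T_k}D$.*

*Proof.* For all real $t,a$ we have $\varphi(t)(t-a)\le e^{-t}(t-a)^+\le e^{-a}$. So each summand is at most $e^{-hT_k+\eta_k}$, which gives (i).

In (ii), the given sample has $\varphi(\mu_{kj})\ge\frac12e^{-(h-2\varepsilon)T_k}$ and $\mu_{kj}-hT_k+\eta_k\le-D/2$. Its summand is at most $-\frac14e^{-(h-2\varepsilon)T_k}D$. The others add at most $e^{-(h-\varepsilon)T_k}$. ∎

## Appendix B. Reflected Brownian motion in a cone

We use two published facts about the polyhedral cone $\mathcal C$, which has nonempty interior.

The first is due to Tanaka [16]. Every continuous path $\omega$ on $[0,1]$ with $\omega(0)\in\mathcal C$ has a unique *reflection* $\chi^*=\omega+\psi$. Here $\chi^*$ stays in $\mathcal C$, and $\psi$ is continuous and of bounded variation, with $\psi(0)=0$. Moreover $d\psi=\mathsf n\,d|\psi|$, where $\mathsf n(t)$ is a unit vector with $(w-\chi^*(t))^T\mathsf n(t)\ge0$ for all $w\in\mathcal C$. The map $\omega\mapsto\chi^*$ is continuous in the uniform norm. Taking $w=\chi^*+\hat w-\mathsf n$, and then $w=0$ and $w=2\chi^*$, gives

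$$\hat w^T\mathsf n\ge1,\qquad(\chi^*)^T\mathsf n=0.\tag{15}$$

The second concerns a Brownian motion $\omega$ started in $\mathcal C$. As $a\to\infty$, the solution of

$$d\chi=d\omega-a(\chi-\operatorname{Proj}_{\mathcal C}\chi)\,dt,\qquad\chi(0)=\omega(0),\tag{16}$$

converges to $\chi^*$ uniformly on $[0,1]$ in probability [20].

The following formula for the heat kernel at the apex of a cone is standard. We include a proof.

**Proposition 4.** *Reflected Brownian motion in $\mathcal C$ started at $0$ has, at time $1$, a density proportional to $e^{-\|x\|^2/2}$ on $\mathcal C$.*

*Proof.* Let $\mathsf P$ be its transition operator at time $1$. The gradient diffusion (16) is reversible for $e^{-a\operatorname{dist}(x,\mathcal C)^2}dx$. Letting $a\to\infty$ shows that $\mathsf P$ is symmetric for Lebesgue measure on $\mathcal C$.

Let $h_u(x)=u^{-d/2}e^{-\|x\|^2/(2u)}$. Apply Itô's formula to $h_{u+1-t}(\chi^*(t))$. The drift vanishes by the heat equation. The reflection term vanishes by (15), since $\nabla h_u(x)$ is parallel to $x$. Thus $\mathsf Ph_u=h_{u+1}$. By symmetry, every continuous compactly supported $g$ satisfies

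$$\int_{\mathcal C}h_u\,\mathsf Pg=\int_{\mathcal C}h_{u+1}\,g.$$

The integral $\int_{\mathcal C}h_u$ does not depend on $u$, and $\mathsf Pg$ is bounded and continuous. Letting $u\to0$ gives $\mathsf Pg(0)\int_{\mathcal C}h_1=\int_{\mathcal C}h_1g$. ∎
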